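# When Does Gradient Descent Erase a Task? A Sharp Threshold in Continual Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier is trained on a task, the task is withdrawn, and sequential gradient descent (GD) continues on a pool of jointly separable tasks. We ask whether the decision boundary eventually loses all evidence of the withdrawn task. Under a cyclic order, the evidence can always be read at some polynomial precision. Under a random order, the answer depends on the smallest eigenvalue $\lambda$ of a weighted covariance of the joint support vectors. For almost every dataset whose support vectors lie in at least two tasks, the past stays detectable forever if $\lambda<1/2$, and it vanishes in total variation if $\lambda>1/2$. Erasure holds against an observer with any polynomial precision, and against an exact observer if the initialization has a density. For $1/2<\lambda<1$ we obtain the tight rate $t^{1/2-\lambda+o(1)}$. Lastly, we show that some exceptional datasets must be excluded: two orthogonal tasks have $\lambda=1$, yet they retain the past for an arithmetic reason.

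## 1 Introduction

In continual learning, one model is trained on a succession of tasks, and forgetting usually means that the loss on an earlier task goes up. The word has a second meaning: the model no longer carries *evidence* of the task. This is the relevant meaning when data is withdrawn because it is private or corrupted. Jagielski et al. (2023) observed that continued training can erase such evidence, and proposed the randomness of training as a cause.

The theory of continual classification has concentrated on the first meaning (Evron et al., 2023; Schliserman et al., 2026). Our starting point is the work of Jung, Cho and Yun (2025) on *sequential GD*, which spends $K$ gradient steps on each incoming task. On jointly separable tasks, their iterates satisfy $w_t=\hat w\ln t+O(1)$ under both cyclic and random orders, where $\hat w$ is the joint max-margin solution. Under further conditions on the support vectors, even the $O(1)$ term has a limit that depends on neither the order nor the starting point.

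It is tempting to conclude that the past is erased. However, two trajectories can approach each other and remain easy to tell apart. We therefore ask:

> *Can someone who inspects the decision boundary after a long time tell what the model was trained on at the start?*

We show that under a random order the answer has a sharp threshold. This is notable for two reasons.

- It separates cyclic from random ordering, although they have the same implicit bias. The threshold does not depend on the learning rate or on $K$.
- Training injects no continuous noise. From a fixed start there are only finitely many possible classifiers, and their fine structure could reveal the past. Section 5 shows that it sometimes does, so a central limit theorem cannot settle the question.

### 1.1 Summary of Contributions

- In Section 3, we show that under a cyclic order almost every change of the starting point is detectable at polynomial precision (Theorem 3.1).
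- In Section 4, we prove erasure for $\lambda>1/2$ and permanent memory for $\lambda<1/2$ under a random order, with matching rates for $1/2<\lambda<1$ (Theorems 4.3 and 4.4). The main tool is Fourier decay of the decision boundary at every polynomial frequency above $t^{1/2}$ (Theorem 4.6).
- In Section 5, we show that the non-resonance condition in the erasure theorem cannot be dropped.

## 2 Problem Setup

**Notation.** Labels are absorbed into the inputs $x_i\in\mathbb R^d$, where $d\ge2$. We write $\sigma$ for the largest singular value of the joint data matrix and $D$ for the Jacobian. A quantity is *negligible* if it is $O(t^{-A})$ for every $A$.

### 2.1 Tasks and Algorithm

The data is partitioned into $M\ge2$ nonempty tasks $I_0,\dots,I_{M-1}$. Task $m$ has loss $\mathcal L_m(w)=\sum_{i\in I_m}\ell(x_i^\top w)$, where $\ell(u)=\ln(1+e^{-u})$. Throughout, $K\ge1$ and $0<\eta<4/\sigma^2$. Let $T_m$ be the $K$-fold iterate of $w\mapsto w-\eta\nabla\mathcal L_m(w)$. Sequential GD is
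$$w_{t+1}=T_{m_t}(w_t).$$
In the **cyclic order**, $m_t=t\bmod M$. In the **random order**, the $m_t$ are i.i.d. uniform and independent of $w_0$.

Let $\hat w=\arg\min\{\|w\|:x_i^\top w\ge1\ \forall i\}$ and $S=\{i:x_i^\top\hat w=1\}$. The following assumption is always in force. It is used by Jung et al. (2025) and holds for almost every separable dataset (Soudry et al., 2018).

**Assumption 2.1.** The joint data is separable, the vectors $(x_i)_{i\in S}$ are linearly independent, and $\hat w=\sum_{i\in S}\alpha_ix_i$ with all $\alpha_i>0$.

### 2.2 Detecting the Past

Let $P$ be the orthogonal projection onto $\hat w^\perp$. When $\hat w^\top w>0$, which holds at all late stages, the direction of $w$ is encoded exactly by
$$z(w)=\frac{Pw}{\hat w^\top w}.$$
Set $z(w)=0$ otherwise. An **observer of precision** $\kappa\in[1,\infty]$ sees $z(w_t)+t^{-\kappa}G$, where $G$ is an independent standard Gaussian on $\hat w^\perp$. The case $\kappa=\infty$ is exact knowledge of the decision boundary. The observer knows the pool, $\eta$, $K$ and $t$, but not the realized random order.

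For two laws $\mu,\mu'$ of $w_0$, let $\mathrm{TV}^\kappa_t(\mu,\mu')$ be the total variation distance between the two observations. The best test between these two pasts, with equal priors, succeeds with probability $(1+\mathrm{TV}_t^\kappa)/2$.

**Remark 2.2 (Withdrawn Tasks).** Fix $w$, and let $w'$ be the result of $K$ steps on an additional task. Then $w'$ is an analytic function of that task's inputs. When all these inputs are zero, its derivative in the first one is $(\eta K/2)I$. The map therefore has full rank almost everywhere, and preimages of null sets are null. So a statement about almost every $w'$ applies to almost every withdrawn task.

## 3 Cyclic Learning Keeps the Past

**Theorem 3.1.** There is $\kappa_0<\infty$ with the following property. Under the cyclic order, or any other deterministic order, for every $w$ and almost every $w'$,
$$\mathrm{TV}^\kappa_t(\delta_w,\delta_{w'})\to1\qquad\text{for all }\kappa>\kappa_0 .$$

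The proof is in Appendix C. The curvature of the logistic loss decays along the trajectory, so training contracts distances by only a polynomial factor.

## 4 Random-Order Learning: A Sharp Threshold

### 4.1 Definitions and Assumptions

Define
$$H=\sum_{i\in S}\alpha_ix_ix_i^\top,\qquad v_m=\sum_{i\in S\cap I_m}\alpha_ix_i .$$
Since $H\hat w=\hat w$, the matrix $H$ preserves $\hat w^\perp$. Put
$$\lambda=\lambda_{\min}(H|_{\hat w^\perp}),\qquad \lambda_*=\min\{\lambda,1\}=\lambda_{\min}(H).$$

Let $\phi=1/\|\hat w\|$ be the margin. The weights $\phi^2\alpha_i$ sum to one, and $\phi^2\lambda$ is the least weighted variance of the support vectors in a direction parallel to the max-margin boundary. Thus $\lambda>1/2$ says that their standard deviation exceeds $\phi/\sqrt2$ in every such direction. If $|S|<d$, then $\lambda=0$.

**Assumption 4.1.**

- (a) *Excitation.* No eigenvector of $H$ in $\hat w^\perp$ is orthogonal to all the $v_m$.
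- (b) *Non-resonance.* No eigenvalue of $H|_{\hat w^\perp}$ is a positive integer.

Part (a) implies $\lambda>0$. Two tasks can satisfy the assumption in any dimension.

**Proposition 4.2.** For almost every separable dataset with $|S|=d$ whose support vectors lie in at least two tasks, Assumption 4.1 holds and $\lambda\neq1/2$.

### 4.2 Main Results: Erasure and Permanent Memory

**Theorem 4.3 (Erasure).** Suppose that the order is random, Assumption 4.1 holds, and $\lambda>1/2$.

1. For all compactly supported $\mu,\mu'$, including point masses, and every finite $\kappa$,
$$\mathrm{TV}_t^\kappa(\mu,\mu')\le t^{1/2-\lambda_*+o(1)}.$$
2. The same bound holds for $\kappa=\infty$ if $\mu,\mu'$ have compactly supported $C^1$ densities.
3. For all absolutely continuous $\mu,\mu'$, we have $\mathrm{TV}_t^\infty(\mu,\mu')\to0$.

**Theorem 4.4 (Memory).** Suppose that the order is random and $\lambda<1$. There is a nonconstant real-analytic $g:\mathbb R^d\to\mathbb R$ such that, for all compactly supported $\mu,\mu'$ with $\int g\,d\mu\ne\int g\,d\mu'$ and all $\kappa\in[1,\infty]$:

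1. If $\lambda<1/2$, then $\liminf_t\mathrm{TV}^\kappa_t(\mu,\mu')>0$.
2. If $1/2\le\lambda<1$, then $\mathrm{TV}^\kappa_t(\mu,\mu')\ge t^{1/2-\lambda-o(1)}$.

Under Assumption 4.1(a), there are also tasks $a,b$ with $g\circ T_a\not\equiv g\circ T_b$.

The proofs are in Appendix D. Level sets of $g$ are null, so the lower bounds apply to every starting point and almost every withdrawn task. The last assertion concerns the order itself. Below the threshold, for almost every $w_0$, the boundary forever carries information about *which task came first*.

Take $\mu,\mu'$ uniform on small balls around two points with different values of $g$. Together with Proposition 4.2, the two theorems give the dichotomy.

**Corollary 4.5.** For almost every separable dataset whose support vectors lie in at least two tasks, the random order satisfies
$$\mathrm{TV}^\infty_t(\mu,\mu')\to0\ \text{ for all absolutely continuous }\mu,\mu'\quad\Longleftrightarrow\quad\lambda>\tfrac12 .$$

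**Remark on Task Alignment.** For the two tasks $\{(1,c)\}$ and $\{(1,-c)\}$ with $c>0$, we have $\lambda=c^2$. The past is permanent when their cosine similarity exceeds $1/3$. It is erased when the similarity is below $1/3$ and $c^2\notin\mathbb N$. Jung et al. (2025) link alignment to backward transfer. In this example, alignment also preserves the evidence of a task that has left the pool.

### 4.3 Key Estimate: Fourier Decay at Polynomial Frequencies

Let $\zeta_t(w)=\|\hat w\|^2(\ln t)\,z(w)$.

**Theorem 4.6.** Suppose that the order is random and Assumption 4.1 holds. For all $\epsilon,A,B>0$, uniformly over $\|w_0\|\le B$ and over $\xi\in\hat w^\perp$ with $t^{1/2+\epsilon}\le\|\xi\|\le t^A$,
$$\big|\mathbb E\exp\big(i\xi^\top\zeta_t(w_t)\big)\big|=O(t^{-A}).$$

Thus the law of $\zeta_t(w_t)$ has no structure at polynomial scales below $t^{-1/2}$. A change of $w_0$ moves $\zeta_t(w_t)$ by $O(t^{-\lambda_*})$ on average, and comparing the two scales gives the threshold.

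To prove Theorem 4.6, we construct for each $k$ two words of tasks, of fixed length, whose effects near stage $t$ differ by order $t^{-k}$. The random order contains many copies of both words. Resampling a sparse set of these copies produces cancellation at frequencies near $t^k$.

## 5 Beyond Non-Resonant Data

**Proposition 5.1.** Consider the tasks $\{(1,0)\}$ and $\{(0,1)\}$ in random order. They satisfy Assumption 4.1(a) and have $\lambda=1$. Nevertheless, there are $\mu,\mu'$ with smooth compactly supported densities such that $\mathrm{TV}_t^\infty(\mu,\mu')\to1$.

Here the two updates commute, so the boundary lies near a grid indexed by the number of visits to the first task. The starting point shifts this grid, and the shift stays visible. The proof is in Appendix E.

## 6 Conclusion

Convergence to the joint max-margin classifier does not decide whether sequential GD erases its past. A cyclic order keeps the past. For generic data with support vectors in several tasks, a random order erases it exactly when those vectors are spread widely enough relative to the margin.

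**Future Works.** We do not settle the critical case $\lambda=1/2$, general resonant data, or the exact rate for $\lambda>1$. Our erasure theorem also does not cover support vectors confined to one task, or an observer who sees $\|w_t\|$ as well as the boundary.

## Appendix A. Other Related Works

**Residuals of GD.** Soudry et al. (2018) identified the limit of $w_t-\hat w\ln t$ for full-batch GD. Vedantam et al. (2026) control its convergence through the least eigenvalue of a support-vector Hessian. The comparison sequence $p_t$ in Lemma B.2 follows Nacson et al. (2019) and Jung et al. (2025). These works study the location of the iterate, whereas we need its distribution at fine scales.

**Statistical Forgetting.** Standard guarantees inject continuous noise during training (Feldman et al., 2018) or add output noise calibrated to the sensitivity (Neel et al., 2021). Jagielski et al. (2023) analyze mean estimation with fresh Gaussian samples. In Theorem 4.3, the output noise can be smaller than the sensitivity by any power of $t$, or absent.

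**The Value $1/2$.** The change in fluctuations at eigenvalue $1/2$ is classical for urns and stochastic approximation (Freedman, 1965; Zhang, 2016). Theorem 4.4 adapts that mechanism. The converse direction is of a different kind. For reconstruction on trees, the analogous Kesten–Stigum threshold need not be the true one (Mossel, 2001). Central limit theorems in total variation typically need noise with an absolutely continuous component (Bally and Caramellino, 2016), which task sampling lacks. The words in Lemma D.1 use the Prouhet–Thue–Morse recursion, which also underlies semigroup laws for nilpotent groups (Neumann and Taylor, 1963).

## Appendix B. Estimates Used Throughout

Assume $\|w_0\|\le B$. Constants $c,C>0$ are deterministic and may depend on the data, $\eta$, $K$ and $B$. Write
$$\Theta_{s,t}=T_{m_{t-1}}\circ\dots\circ T_{m_s},\qquad \Phi_{s,t}=D\Theta_{s,t}(w_s).$$

### B.1 Bounds for Every Order

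**Lemma B.1.**

1. Every $\Theta_{s,t}$ is a holomorphic, $1$-Lipschitz self-map of the tube $\{w\in\mathbb C^d:\|\operatorname{Im}w\|<\pi/(2\sigma)\}$. Its second derivatives are at most $C$ on the tube of half the width.
2. For $t\ge2$, $\|w_t\|\le C\ln t$. For all large $t$, uniformly in the order, $\hat w^\top w_t\ge c\ln t$ and $\|\Phi_{0,t}^{-1}\|\le t^\Lambda$, where $\Lambda$ does not depend on $B$.

*Proof.* (1) We have $1/\ell''(u)=2+2\cosh u$, so $\operatorname{Re}\ell''\ge2|\ell''|^2$ when $|\operatorname{Im}u|<\pi/2$. For $w$ in the tube and $h\in\mathbb C^d$, this gives
$$\|h-\eta\nabla^2\mathcal L_m(w)h\|^2\le\|h\|^2-\eta(4-\eta\sigma^2)\sum_{i\in I_m}|\ell''(x_i^\top w)|^2|x_i^\top h|^2 .$$
The tube is convex, so each GD step is $1$-Lipschitz on it. A step preserves $\mathbb R^d$, hence it preserves the tube. Cauchy's estimates bound the second derivatives.

(2) Each $T_m$ moves the point $\hat w\ln t$ by $O(1/t)$. By (1),
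$$\|w_t-\hat w\ln t\|\le\|w_0-\hat w\ln t\|+O(1).$$
Let $a$ be the sum of all coefficients $\eta|\ell'(x_i^\top w)|$ used so far. Since $x_i^\top\hat w\ge1$, at stage $t$ we have
$$a\le\hat w^\top(w_t-w_0)\le2\|\hat w\|^2\ln t+C.$$
Also $\|w-w_0\|\le\sigma a$ at every step, so each step increases $a$ by at least $ce^{-\sigma^2a}$. Hence $a\ge c\ln t$ for large $t$.

Finally, $\ell''\le|\ell'|$ and $\eta\|\nabla^2\mathcal L_m\|\le\eta\sigma^2/4<1$. Therefore $\ln\|\Phi_{0,t}^{-1}\|$ is at most a constant multiple of $a$, with a constant independent of $B$. ∎

For large $t$, the iterate thus lies in the convex set $\{\|w\|\le C\ln t,\ \hat w^\top w\ge c\ln t\}$, on which $\zeta_t$ is $C$-Lipschitz. Moreover, $\zeta_t(\hat w\ln t+r)\to Pr$ locally uniformly in $r\in\mathbb C^d$, and hence so do the derivatives.

### B.2 Localization and Linearization under the Random Order

Let $\tilde w$ be the vector in the span of the support vectors with $\eta Ke^{-x_i^\top\tilde w}=M\alpha_i$ for $i\in S$. Put
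$$q_t=\hat w\ln t+\tilde w,\qquad V_m(r)=M\sum_{i\in S\cap I_m}\alpha_ie^{-x_i^\top r}x_i .$$
Choose $\delta_0\in(0,1/3]$ and $c_0>0$ so that $x_i^\top\hat w\ge1+\delta_0+c_0\sigma$ for $i\notin S$.

As $\operatorname{Re}y\to\infty$, we have $-\ell'(y)=e^{-y}(1+O(|e^{-y}|))$. Hence, for large $t$,
$$(T_m-\mathrm{id})(q_t+u+r)=t^{-1}V_m(r)+O(t^{-1-\delta_0}).\tag{1}$$
This is uniform over bounded $r\in\mathbb C^d$ and real $u\in\ker H$ with $\|u\|\le c_0\ln t$. By Cauchy's estimates it can be differentiated in $r$. For real $r$, it holds for all $t\ge2$.

**Lemma B.2.** There are $\delta\in(0,\delta_0]$ and a random integer $N$, a function of the task sequence with all moments finite, with the following property. For each $\|w_0\|\le B$ there is $u\in\ker H$ with $\|u\|\le c_0\ln N$ and
$$\|w_t-q_t-u\|\le t^{-\delta}\qquad(t\ge N).$$

*Proof.* Let $N_0\ge2$ be least such that the following hold for all $t\ge N_0$:

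- each task occurs $t/M\pm t^{2/3}$ times before stage $t$;
- the interval $[t,2t)$ contains at least $M^{-M-1}t/2$ disjoint copies of the word $(0,\dots,M-1)$.

By Hoeffding's inequality, all moments of $N_0$ are finite.

Define $p_t=q_t-\sum_{s\ge t}(Mv_{m_s}-\hat w)/s$. Summation by parts gives $p_t-q_t=O(t^{-1/3})$ for $t\ge N_0$. By (1), for admissible $u$,
$$T_{m_t}(p_t+u)=p_{t+1}+u+O(t^{-1-\delta_0}).\tag{2}$$
Taking $u=0$ and using Lemma B.1 gives $\|w_t-p_t\|\le C\ln N_0$ for $t\ge N_0$.

Let $N_1$ be a sufficiently large fixed power of $N_0$. From stage $N_1$ on, all non-support margins are at least $(1+\delta_0)\ln t-C$. Only non-support points change the component of $w_t$ in $\ker H$. That component is therefore $u+O(t^{-\delta_0})$ for some $u$ with $\|u\|\le c_0\ln N_1$. Put $r_t=\|w_t-p_t-u\|$. By (2),
$$r_{t+1}\le r_t+Ct^{-1-\delta_0}.\tag{3}$$

Suppose that a copy of $(0,\dots,M-1)$ starts at $t$ and that $r_t\ge C't^{-\delta_0}$, with $C'$ large. Then some $i\in S$ has $|x_i^\top(w_t-p_t-u)|\ge c_1r_t$. Run these $MK$ steps from both $w_t$ and $p_t+u$, and let $Q$ be the total decrease of the squared distance.

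Consider one step with current points $w,p$, and set
$$\gamma=\eta\langle\nabla\mathcal L_m(w)-\nabla\mathcal L_m(p),w-p\rangle.$$
By cocoercivity, $w-p$ moves by at most $\sqrt\gamma$, and its squared norm decreases by at least $\gamma$. In particular $\gamma\le Q$. There are two cases.

- If $MK\sigma\sqrt Q\ge c_1r_t/2$, then $Q\ge cr_t^2$.
- Otherwise $|x_i^\top(w-p)|\ge c_1r_t/2$ when the task containing $i$ is trained. Since $x_i^\top p=\ln t+O(1)$, we have $\ell''\ge c/t$ within distance one of this margin. So $Q\ge\gamma\ge(c/t)\min\{r_t,r_t^2\}$.

In both cases, $r_{t+M}\le r_t-(c/t)\min\{1,r_t\}+Ct^{-1-\delta_0}$. Summing over $[t,2t)$ and using (3) gives
$$r_{2t}+c\min\{1,r_{2t}\}\le r_t+Ct^{-\delta_0}.$$
This also follows from (3) if $r_s<C's^{-\delta_0}$ somewhere in the interval.

After $O(\ln N_0)$ doublings, $r_t\le1$. From then on it decays geometrically in the number of doublings, and (3) controls the intermediate stages. Take $\delta$ small and $N$ a sufficiently large fixed power of $N_0$. ∎

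We may enlarge $N$ so that it exceeds any given constant.

**Lemma B.3.** There is $\epsilon_0>0$ such that, for $N\le s\le t$:

1. $\Phi_{s,t}=(s/t)^H+O(s^{-\delta})$ if $t\le2s$.
2. $\|\Theta_{s,t}(w_s+h)-w_t\|\le C(s/t)^{\lambda_*}\|h\|$ for complex $h$ with $\|h\|\le\epsilon_0$.
3. If $e$ is a unit vector with $He=\lambda_*e$, then $(t/s)^{\lambda_*}e^\top\Phi_{s,t}=e^\top+O(s^{-\delta})$, and the left side converges as $t\to\infty$.

*Proof.* (1) Let $H_m=\sum_{i\in S\cap I_m}\alpha_ix_ix_i^\top$. By (1) and Lemma B.2,
$$DT_{m_n}(w_n)=I-MH_{m_n}/n+O(n^{-1-\delta}).$$
On $[s,2s]$, partial sums of $MH_{m_n}-H$ are $O(s^{2/3})$, and $\Phi_{s,n}$ changes by $O(1/s)$ per stage. Summation by parts gives
$$\Phi_{s,t}=I-\sum_{n=s}^{t-1}H\Phi_{s,n}/n+O(s^{-\delta}).$$
Gronwall's inequality proves the claim.

(2) For $\lambda_*=0$, use Lemma B.1. Otherwise, let $h_j$ be the difference at stage $2^js$. Part 1 and the bound on second derivatives give
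$$\|h_{j+1}\|\le\big(2^{-\lambda_*}+C(2^js)^{-\delta}+C\|h_j\|\big)\|h_j\|.$$
For small $\epsilon_0$ and large $N$, the $h_j$ decay geometrically. The two error terms are then summable, so $\|h_j\|\le C2^{-j\lambda_*}\|h\|$. Lemma B.1 handles the intermediate stages.

(3) By part 2, $A_t=(t/s)^{\lambda_*}\Phi_{s,t}$ is bounded. By part 1, $e^\top A_{t'}=e^\top A_t+O(t^{-\delta})$ for $t\le t'\le2t$. Sum over doublings. ∎

Together with Lemma B.1, part 2 gives
$$\|\Phi_{0,t}\|\le C(N/t)^{\lambda_*}\qquad\text{for all }t\ge1\text{ and }\|w_0\|\le B.\tag{4}$$

## Appendix C. Proofs for Section 3: Deterministic Task Ordering

**Lemma C.1.** Let $w_0$ have a compactly supported $C^1$ density. For all large $t$, every fixed task sequence, every $u\in\hat w^\perp$ and every bounded smooth $f$,
$$|\mathbb E\,\partial_uf(z(w_t))|\le t^{2\Lambda+1}\|u\|\,\|f\|_\infty .$$

*Proof.* Write $\Theta=\Theta_{0,t}$, and let $\pi$ be the density. The vector field
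$$X(w)=(\hat w^\top\Theta(w))\,D\Theta(w)^{-1}u$$
satisfies $D(z\circ\Theta)X=u$. Integrating by parts, the expectation equals $-\int f(z(\Theta(w)))\operatorname{div}(\pi X)\,dw$. By Lemma B.1, $\|X\|+\|DX\|\le Ct^{2\Lambda}(\ln t)\|u\|$ on the support of $\pi$. ∎

*Proof of Theorem 3.1.* Let $z_t=z(\Theta_{0,t}(w))$. Draw $w'$ from a density as in Lemma C.1 that is positive on a given ball. Apply the lemma to $f(y)=\tanh(u^\top(y-z_t)/r)$ with $\|u\|=1$. This gives
$$\mathbb P\big(\|z(\Theta_{0,t}(w'))-z_t\|\le r\big)\le3rt^{2\Lambda+1}.$$
Take $\kappa_0=2\Lambda+3$ and $r=t^{-\kappa_0}$. By Borel–Cantelli, for almost every $w'$ the two boundaries are eventually at least $t^{-\kappa_0}$ apart. This dominates noise of size $t^{-\kappa}$. ∎

## Appendix D. Proofs for Section 4: Random Task Ordering

### D.1 Genericity (Proof of Proposition 4.2)

Fix an index set $S$ of size $d$ and a task $a$ with $\emptyset\ne S\cap I_a\ne S$. Let $f\in\mathbb R^S$ be the indicator of $S\cap I_a$, and let $\Gamma$ be the Gram matrix of $(x_i)_{i\in S}$. Then $\alpha=\Gamma^{-1}\mathbf 1$.

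The map $y\mapsto\sum_i\alpha_iy_ix_i$ conjugates $W=\Gamma\operatorname{diag}(\alpha)$ to $H$. It sends $\mathbf 1$ to $\hat w$ and $f$ to $v_a$. It therefore suffices that:

- $\det[f,Wf,\dots,W^{d-1}f]\neq0$;
- the polynomial $\det(xI-W)/(x-1)$ has no root in $\{1/2,1,2,3,\dots\}$.

These conditions ask that countably many rational functions of the data be nonzero. None of them vanishes identically. Indeed, choose a positive definite $\Gamma$ with $\Gamma\mathbf 1=\mathbf 1$, with distinct irrational eigenvalues on $\mathbf 1^\perp$, and with no eigenvector orthogonal to $f$. Then $W=\Gamma$, and all the conditions hold. ∎

### D.2 Fourier Analysis (Proof of Theorem 4.6)

For a word $U$ of tasks, let $T_U$ be the corresponding composition.

**Lemma D.1.** For tasks $a\ne b$ and $k\ge1$, there are distinct words $U_k,U_k'$ of length $2^{k-1}M$ such that $\Delta_k=T_{U_k}-T_{U_k'}$ satisfies
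$$t^k\Delta_k(q_t+r)\to F_k(r)$$
locally uniformly on $\mathbb C^d$. Moreover, for some $c_k>0$,
$$F_k(0)=c_k\prod_{j=1}^{k-1}(jI-H)\,(v_a-v_b).$$

*Proof.* Let $U_1$ be $a,a$ followed by each task outside $\{a,b\}$ once. Let $U_1'$ be the same word with $b,b$ in place of $a,a$. By (1), $F_1=2(V_a-V_b)$. Define
$$U_{k+1}=U_kU_k',\qquad U_{k+1}'=U_k'U_k.$$
Write $T_{U_k}=\mathrm{id}+f$ and $T_{U_k'}=\mathrm{id}+\bar f$. Then
$$\Delta_{k+1}(w)=\big[\bar f(w+f(w))-\bar f(w+\bar f(w))\big]-\big[\Delta_k(w+\bar f(w))-\Delta_k(w)\big].$$

Let $V=\sum_mV_m$. The limit of $t\bar f(q_t+\cdot)$ is $V-F_1/2$ if $k=1$, and $2^{k-1}V$ if $k\ge2$. Multiply the last display by $t^{k+1}$ and let $t\to\infty$. For $k=1$, the two terms involving $F_1/2$ cancel. In all cases,
$$F_{k+1}=2^{k-1}(DV\,F_k-DF_k\,V).$$

Since $V_m(r+c\hat w)=e^{-c}V_m(r)$, induction gives $F_k(r+c\hat w)=e^{-kc}F_k(r)$. Hence $DF_k(0)\hat w=-kF_k(0)$. As $V(0)=M\hat w$ and $DV(0)=-MH$, we obtain $F_{k+1}(0)=2^{k-1}M(kI-H)F_k(0)$. ∎

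We now prove the theorem. We may assume $\epsilon\le1/8$. Write
$$\|\xi\|=\rho t^k,\qquad k\ge1\text{ an integer},\qquad t^{-1/2+\epsilon}\le\rho\le t^{3/4}.$$
Only finitely many $k$ occur, so constants may depend on $k$. Set
$$\rho_1=\min\{1,\rho\},\qquad\gamma=\epsilon/4,\qquad n=t^\gamma\rho_1^{-2},\qquad\beta=nt^{\gamma-k}.$$
Treating $\rho\le1$ and $\rho>1$ separately gives, uniformly,
$$n=o(t),\qquad\beta=o(1),\qquad\rho\beta=o(\rho_1),\qquad\rho\,n^{3/2}t^{3\gamma-k}\le t^{-7\epsilon/8}.\tag{5}$$

**Step 1: Choosing the words.** For $x\in[1/2,1]$, let
$$\psi(x)=\|\xi\|^{-1}\xi^\top x^{H-kI}F_k(0).$$
This is a linear combination of the powers $x^{\nu-k}$, where $\nu$ ranges over the distinct eigenvalues of $H|_{\hat w^\perp}$. By Assumption 4.1(b), these exponents are nonzero, and so are the factors $j-\nu$ in Lemma D.1. Hence $\psi$ is constant only if every eigencomponent of $\xi$ is orthogonal to $v_a-v_b$.

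Take a nonzero eigencomponent of $\xi$. Its inner products with the $v_m$ sum to zero, because $\sum_mv_m=\hat w$. By Assumption 4.1(a) they are not all zero, so they are not all equal. By compactness of the unit sphere, we can choose $a,b$, depending on $\xi$, so that $\max\psi-\min\psi\ge c$.

**Step 2: Many blocks produce cancellation.** Cut the stages in $[t/2,t)$ into blocks of length $L=2^{k-1}M$, discarding a remainder at the start. Block $j$ starts at $s_j$. Call it a *switch* if its word is $U_k$ or $U_k'$. For every block, define
$$\theta_j=\tfrac12\,\xi^\top D\zeta_t(w_t)\,\Phi_{s_j+L,t}\,\Delta_k(w_{s_j}).$$

Suppose $N\le t/2$, which fails with negligible probability. Since $\ker H=0$, Lemmas B.2, B.3 and D.1 give
$$\theta_j=\tfrac\rho2\big(\psi(s_j/t)+o(1)\big),\qquad|\theta_{j+1}-\theta_j|\le C\rho/t .$$
For the second bound, note that one block changes the iterate and the Jacobian by $O(1/t)$, while $\Delta_k$ and $D\Delta_k$ are $O(t^{-k})$.

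Call block $j$ *effective* if $\operatorname{dist}(\theta_j,\pi\mathbb Z)\ge c_2\rho_1$, where $c_2$ is a small constant. The $\theta_j$ traverse an interval of length at least $c\rho$. This interval contains at least $c\rho/\rho_1$ disjoint intervals of length $c_2\rho_1$ at distance at least $c_2\rho_1$ from $\pi\mathbb Z$. Crossing each one takes a run of at least $ct\rho_1/\rho\ge ct^{1/4}$ consecutive blocks.

By Hoeffding's inequality and a union bound, except with negligible probability, switches make up a fraction at least $M^{-L}$ of *every* run of at least $t^{1/5}$ blocks. Hence there are at least $ct$ effective switches.

**Step 3: Sparse resampling.** Mark each block independently with probability $n/t$, and let $J$ be the set of marked switches. Call an outcome *good* if $N\le t/2$, $|J|\le n$, and $J$ contains at least $cn$ effective blocks. By Step 2 and Chernoff's bound, the outcome is good except with negligible probability.

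Condition on the marks, on $J$, and on all tasks outside $J$. The choices between $U_k$ and $U_k'$ are then independent uniform signs $\tau=(\tau_j)_{j\in J}$. It suffices to bound the conditional characteristic function whenever at least one choice of signs gives a good outcome. Fix such an outcome as the *reference*.

For $y\in\mathbb C^J$ with $\|y\|_\infty\le t^\gamma$, replace the map of block $j\in J$ by
$$\tfrac12(T_{U_k}+T_{U_k'})+\tfrac12y_j\Delta_k.$$
Let $w_s(y)$ be the resulting trajectory at block boundaries, and let $\varphi(y)=\xi^\top\zeta_t(w_t(y))$. We must bound $\mathbb E_\tau e^{i\varphi(\tau)}$.

On complex balls of a fixed small radius around the reference trajectory, each replacement changes a block map by $O(t^{\gamma-k})$. The reference maps are $1$-Lipschitz. By induction over the blocks, every modified composition is therefore holomorphic on the ball of half that radius, and is within $O(\beta)$ of the reference composition.

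By Cauchy's estimates on smaller balls, the Jacobians also differ by $O(\beta)$, and the second derivatives are bounded. The real numbers $a_j=\partial_j\varphi(0)$ thus satisfy
$$a_j=\theta_j+O(\rho\beta)=\theta_j+o(\rho_1).$$
Consequently, for each fixed $p$, all large $t$, and every $J'\subset J$ with $|J'|\le p$,
$$\prod_{j\in J\setminus J'}|\cos a_j|\le\exp(-cn\rho_1^2)=\exp(-ct^\gamma).\tag{6}$$

**Step 4: The nonlinear remainder.** Let $b_{j,s}=\partial_jw_s(0)$, so that $\|b_{j,s}\|\le Ct^{-k}$. Call $\tau$ *typical* if
$$\max_s\Big\|\sum_j\tau_jb_{j,s}\Big\|\le\sqrt n\,t^{\gamma-k}.$$
By Hoeffding's inequality, atypical signs have negligible probability.

Fix a typical $\tau$ and $\omega\in\mathbb C$ with $|\omega|\le t^\gamma$. Put $h=\max_s\|w_s(\omega\tau)-w_s(0)\|$. By Step 3, $h=O(\beta)$.

Change the coordinates of $y$ from $0$ to $\omega\tau_j$ one at a time, in chronological order. By Taylor's theorem, the $j$th change moves $w_s$ by
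$$\omega\tau_jb_{j,s}+O\big(t^{\gamma-k}(h+t^{\gamma-k})\big).$$
Summing over $j$,
$$w_s(\omega\tau)-w_s(0)=\omega\sum_j\tau_jb_{j,s}+O\big(\beta(h+t^{\gamma-k})\big).$$
Since $\beta=o(1)$, this implies $h\le C\sqrt n\,t^{2\gamma-k}$.

Define $R(y)=\varphi(y)-\varphi(0)-\sum_ja_jy_j$. By the last display and (5),
$$|R(\omega\tau)|\le C\|\xi\|\big(\beta(h+t^{\gamma-k})+h^2\big)\le C\rho\,n^{3/2}t^{3\gamma-k}\le1.\tag{7}$$

**Step 5: Polynomial approximation.** Let $\mathcal P$ be the Taylor polynomial of $e^{iR(y)}$ at $0$, of total degree $p$. For typical $\tau$, apply Cauchy's estimate to $\omega\mapsto e^{iR(\omega\tau)}$ on the disc $|\omega|\le t^\gamma$. By (7),
$$|e^{iR(\tau)}-\mathcal P(\tau)|\le Ct^{-\gamma p}.$$

Since $|\partial_j\varphi|\le C\rho$, the function $R$ is bounded on $\|y\|_\infty\le t^{-2}$. Hence the absolute coefficients of $\mathcal P$ sum to $O(t^{3p})$. In particular, atypical signs make a negligible contribution to $\mathbb E_\tau|e^{iR(\tau)}-\mathcal P(\tau)|$.

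Each monomial of $\mathcal P$ involves at most $p$ signs. Averaging over the other signs and using (6) shows that $\mathbb E_\tau[\mathcal P(\tau)e^{i\sum_ja_j\tau_j}]$ is negligible. Therefore $|\mathbb E_\tau e^{i\varphi(\tau)}|=O(t^{-\gamma p})$. Choose $p\ge A/\gamma$. ∎

### D.3 Erasure Analysis (Proof of Theorem 4.3)

(1) Run the same task sequence from $\mu$ and from $\mu'$, and let $Z,Z'$ be the two values of $\zeta_t(w_t)$. Both are $O(\ln t)$. Integrating (4) along the segment between the starting points gives
$$\mathbb E\|Z-Z'\|\le Ct^{-\lambda_*}.$$

Let $f,f'$ be the densities of the observations multiplied by $\|\hat w\|^2\ln t$. Fix a Schwartz function $\chi$ on $\hat w^\perp$ whose Fourier transform equals one on the unit ball. Put $\Omega=t^{1/2+\epsilon}$ and $\chi_\Omega=\Omega^{d-1}\chi(\Omega\,\cdot)$.

The Fourier transform of $f-f*\chi_\Omega$ vanishes for $\|\xi\|\le\Omega$. By Theorem 4.6, it is negligible for $\Omega\le\|\xi\|\le t^{\kappa+1}$. Beyond that radius, the Gaussian factor makes its integral negligible. Hence $\|f-f*\chi_\Omega\|_\infty$ is negligible.

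Both functions have negligible $L^1$ mass outside the ball of radius $t$, so $\|f-f*\chi_\Omega\|_1$ is negligible too. The same holds for $f'$. Finally,
$$\|(f-f')*\chi_\Omega\|_1\le\Omega\,\|\nabla\chi\|_1\,\mathbb E\|Z-Z'\|\le Ct^{1/2+\epsilon-\lambda_*}.$$
Since $\epsilon$ is arbitrary, part 1 follows.

(2) Apply Lemma C.1 to translates of a test function and integrate. This shows that shifting $z(w_t)$ by $u$ changes its law by at most $t^{2\Lambda+1}\|u\|$ in total variation. For $\kappa=2\Lambda+2$, we obtain $\mathrm{TV}_t^\infty\le\mathrm{TV}_t^\kappa+O(1/t)$.

(3) Approximate both densities in $L^1$ by compactly supported $C^1$ densities. Training and observation do not increase total variation, so part 2 applies. ∎

### D.4 Memory Analysis (Proof of Theorem 4.4)

Here $\lambda_*=\lambda$. Let $e\in\hat w^\perp$ be a unit vector with $He=\lambda e$.

**Step 1: The function $g$.** Define
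$$g_t(w)=t^\lambda\,\mathbb E\,e^\top\big(\Theta_{0,t}(w)-\Theta_{0,t}(0)\big).$$
By Lemma B.3(3), (4) and dominated convergence, $g_t$ converges on $\mathbb R^d$ to a function $g$. By Lemmas B.1 and B.3(2), the $g_t$ are holomorphic and uniformly bounded on a complex neighborhood of each real point. Montel's theorem shows that $g$ is real-analytic and that $\nabla g_t\to\nabla g$.

Start from $w_0=0$. The Markov property gives
$$s^{-\lambda}\,\mathbb E\nabla g(w_s)^\top=\lim_{t\to\infty}\mathbb E\big[(t/s)^\lambda e^\top\Phi_{s,t}\big].$$
The integrand is $e^\top+O(s^{-\delta})$ on $\{N\le s\}$ and $O(N^\lambda)$ otherwise. The right side therefore tends to $e^\top$ as $s\to\infty$, so $g$ is nonconstant.

**Step 2: The means differ.** Let $Y_t=e^\top\zeta_t(w_t)$. The Jacobian $D\zeta_t(w_t)$ is bounded and tends to $P$ almost surely. Integrate along segments of starting points and use (4) for domination. This gives
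$$t^\lambda\big(\mathbb E_\mu Y_t-\mathbb E_{\mu'}Y_t\big)\to\int g\,d\mu-\int g\,d\mu'\ne0.\tag{8}$$

**Step 3: Concentration.** Resample a single $m_s$ with $s<t$, and let $\bar N$ be the larger of the two values of $N$.

- If $s\ge\bar N$, then $w_{s+1}$ changes by $O(1/s)$. By Lemma B.3(2), $w_t$ changes by $O(s^{\lambda-1}t^{-\lambda})$.
- If $s<\bar N$, then $w_t$ changes by $O((\bar N/t)^\lambda)$. For $\lambda=0$ or $t\le\bar N$, this follows from Lemma B.1 and the boundedness of one update. Otherwise, the two trajectories are within $2\bar N^{-\delta}\le\epsilon_0$ at stage $\bar N$, and Lemma B.3(2) applies.

In both cases the change is at most $C\bar N(s+1)^{\lambda-1}t^{-\lambda}$. By (4), resampling $w_0$ changes $w_t$ by $O((N/t)^\lambda)$. Burkholder's inequality for the Doob martingale now gives, for $p\ge2$,
$$\|Y_t-\mathbb EY_t\|_{L^p}\le C_p\,\varsigma_t,\qquad\varsigma_t=t^{-\lambda}\Big(\sum_{s=1}^ts^{2\lambda-2}\Big)^{1/2}.$$

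**Step 4: Testing.** The rescaled observation noise is centered and has size $O(t^{-1}\ln t)=o(\varsigma_t)$. Couple the two observations maximally. By (8) and Hölder's inequality,
$$ct^{-\lambda}\le C_p\,\varsigma_t\,(\mathrm{TV}_t^\kappa)^{1-1/p}.$$
If $\lambda<1/2$, then $\varsigma_t=O(t^{-\lambda})$, which proves part 1. Otherwise $\varsigma_t=t^{-1/2+o(1)}$, and taking $p$ arbitrarily large proves part 2.

**Step 5: The first task.** Under Assumption 4.1(a), choose $a,b$ with $e^\top(v_a-v_b)\ne0$. Start from $w_0=0$, and let $w^a_t,w^b_t$ be the trajectories with $m_s$ set to $a$ and to $b$. Their larger localization time $\bar N$ has moments bounded uniformly in $s$, since fixing $m_s$ conditions on an event of probability $1/M$.

On $\{\bar N\le s\}$, we use (1) and Lemma B.3(3). Lemma B.3(2) and Cauchy's estimate control the quadratic error. For all $t>s$, this gives
$$t^\lambda e^\top(w_t^a-w_t^b)=s^{\lambda-1}\big(Me^\top(v_a-v_b)+O(s^{-\delta})\big).$$
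On the complement, the left side is $O(\bar N^\lambda)$ by Step 3. Taking expectations and letting $t\to\infty$ shows that $\mathbb E[g(T_a(w_s))-g(T_b(w_s))]\ne0$ for large $s$. ∎

## Appendix E. Proof for Section 5: Resonant Data

Here $H=I$, $v_0=(1,0)$ and $v_1=(0,1)$, which gives the first claims of Proposition 5.1.

A stage acts on one coordinate by the $K$-fold iterate $T$ of $r\mapsto r+\eta/(1+e^r)$. The map $T$ is increasing and convex on $[0,\infty)$. Let $b(n)=T^n(0)$, extended linearly between integers. Since $e^{b(n+1)}-e^{b(n)}\to\eta K$, we have $b(n)\sim\ln n$ and $b(n+1)-b(n)\sim1/n$.

By convexity, $T^n$ maps $J_j=[b(j),b(j+\frac14)]$ into $J_{j+n}$. Choose $\mu$ supported in $J_0\times J_0$ and $\mu'$ supported in $J_1\times J_0$. If the first task occurs $n$ times, then $w_t$ lies in $J_n\times J_{t-n}$ under $\mu$, and in $J_{n+1}\times J_{t-n}$ under $\mu'$.

The boundary determines $R=\ln(w_{t,1}/w_{t,2})$. Define the increasing grid $R_n=\ln(b(n)/b(t-n))$, and put $h=2/(t\ln t)$. With probability tending to one, $|n-t/2|\le t^{2/3}$. Uniformly in this range:

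- $R_{n+1}-R_n=(2+o(1))h$;
- under $\mu$, $|R-R_n|\le(\frac14+o(1))h$;
- under $\mu'$, $|R-R_n-h|\le(\frac14+o(1))h$.

Testing whether $R$ lies within $h/2$ of the grid therefore identifies the past with probability tending to one. ∎
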